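\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{cite,url}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Pbhat}{\widehat{\Pb}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Jccp}{\mathsf{J}^{\mathtt{CCP}}}
\newcommand{\Jdrccp}{\mathsf{J}^{\mathtt{DRCCP}}}
\newcommand{\eps}{\epsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\tb}{\bar{t}}
\newcommand{\bd}{\operatorname{bd}}
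\newcommand{\CVaR}[1]{\operatorname{CVaR}^{#1}}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{A Short Proof of Consistency for Wasserstein Distributionally Robust Risk- and Chance-Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cherukuri and Hota on the asymptotic consistency of programs with a conditional value-at-risk (CVaR) constraint imposed over a shrinking Wasserstein ball. The proof tests the constraint at one decision at a time. It needs no min-max theorem, uniform convergence of constraint functions, Lipschitz bound, or compactness assumption. The constraint qualification printed in the original theorem must be read as strict feasibility, which is how its proof uses it: taken literally, it admits a counterexample. We prove the theorem under a condition that is weaker than strict feasibility and is necessary for consistency to hold for all admissible radii. The same argument proves the companion theorem on chance constraints.
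\end{abstract}

\section{Introduction}

A constraint that depends on a random parameter is commonly enforced by bounding either its probability of violation or its conditional value-at-risk (CVaR)~\cite{RU}. This yields a {\it chance-constrained program} (CCP) or a {\it risk-constrained program} (RCP). When the distribution is known only through samples, one can impose the constraint for every distribution in a Wasserstein ball around the empirical one. The resulting {\it distributionally robust} program is {\it asymptotically consistent} if its optimal value and optimizers approach those of the true program as the sample grows and the ball shrinks.

Mohajerin Esfahani and Kuhn~\cite[Theorem 3.6]{MEK} proved consistency when the uncertainty enters only the objective. Cherukuri and Hota treated CVaR constraints in their main theorem~\cite[Theorem 3.7]{CH}. They use a min-max theorem to turn the auxiliary variable of the CVaR into a decision variable. They then prove uniform convergence of the constraint functions, deduce convergence of the feasibility sets within a compact set, and pass to the optimizers. Their theorem on chance constraints~\cite[Theorem 4.2]{CH} rests on the stability theory of Guo, Xu, and Zhang~\cite{GXZ}. The recent framework of Wang et al.~\cite{Wang} covers more general ambiguity sets under a Slater condition. It also proceeds through uniform convergence and set convergence.

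In this paper, we show that these intermediate results can be skipped. The ball eventually contains the true distribution, and from then on every robustly feasible decision is truly feasible. Conversely, strict feasibility of a fixed decision is certified by the expectation of a single bounded continuous function, so that decision is eventually robustly feasible. These two facts squeeze the optimal values. The statement on optimizers then needs only that the true feasibility set is closed. The pattern of the argument (Borel--Cantelli for the lower bound, a fixed near-optimal decision for the upper bound) is due to~\cite{MEK}. Moving a decision toward a strictly feasible one is also a classical device~\cite{Robinson},~\cite[Chapter 5]{SDR}. Our contribution is to show that these suffice for both theorems of~\cite{CH}, under weaker hypotheses.

One correction is unavoidable. Theorem 3.7 of~\cite{CH} assumes that the feasibility set has a nonempty interior, whereas its proof uses a point at which the constraint holds strictly. Under the literal hypothesis the theorem is false (Example~\ref{ex:counter}). We prove all three of its conclusions on exactly those problem instances for which they hold for every admissible sequence of radii (Theorem~\ref{th:main} and Proposition~\ref{pr:sharp}). These include all strictly feasible instances.

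\noindent {\bf Notation:} We write $u_+ := \max(u,0)$, $\delta_\xi$ for the point mass at $\xi$, and $\bd S$ for the boundary of a set $S$. The laws of $N$ and of infinitely many independent samples from $\Pb$ are $\Pb^N$ and $\Pb^\infty$. Optimal values are infima in $[-\infty,\infty]$, with $\inf \emptyset = \infty$. ``Eventually'' means for all sufficiently large $N$.

\section{Technical Preliminaries}\label{sec:prelims}

We recall the definitions and the one fact about weak convergence that we use.

\subsubsection{Conditional Value-at-Risk}

For $\alpha \in (0,1)$, the CVaR of a bounded random variable $Y$ under a distribution $\Qb$ is
\begin{equation*}
\CVaR{\Qb}_\alpha(Y) := \alpha^{-1} \inf_{t \in \Rb} \Eb_\Qb[(Y+t)_+ - \alpha t].
\end{equation*}
It is finite, because $u_+ \ge \alpha u$ implies
\begin{equation}\label{eq:lower}
(y+t)_+ - \alpha t \ge \alpha y \quad \text{for all } y,t \in \Rb.
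\end{equation}

\subsubsection{Wasserstein ambiguity sets}

Let $\Xi \subseteq \Rb^m$ carry a complete metric $d$, to which all topological notions on $\Xi$ refer.\footnote{If $d$ comes from a norm, these are the usual notions. Compatibility of this kind is implicit in~\cite{CH}, whose estimate (13) treats the constraint function as Lipschitz with respect to $d$.} Write $\PP_1(\Xi)$ for the Borel probability measures with finite first moment. For $\mu,\nu \in \PP_1(\Xi)$, let
\begin{equation*}
W_1(\mu,\nu) := \inf_\gamma \int_{\Xi \times \Xi} d(\xi,\omega) \, \gamma(d\xi,d\omega),
\end{equation*}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. If $f$ is $K$-Lipschitz, integrating $f(\xi)-f(\omega)$ against couplings gives
\begin{equation}\label{eq:lip}
|\Eb_\mu[f] - \Eb_\nu[f]| \le K \, W_1(\mu,\nu).
\end{equation}
Given independent samples $\widehat\xi_1, \widehat\xi_2, \dots$ from $\Pb \in \PP_1(\Xi)$ and radii $\eps_N > 0$, put $\Pbhat_N := \frac1N \sum_{i=1}^N \delta_{\widehat\xi_i}$ and
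\begin{equation*}
\MM_N := \setdef{\Qb \in \PP_1(\Xi)}{W_1(\Qb,\Pbhat_N) \le \eps_N}.
\end{equation*}

\subsubsection{Weak convergence}

We use this form of the portmanteau theorem~\cite[Theorem 13.16]{Klenke}. Let $\Qb_N$ and $\Pb$ be Borel probability measures on a metric space, and suppose $\Eb_{\Qb_N}[f] \to \Eb_\Pb[f]$ for all bounded Lipschitz $f$. Then $\Eb_{\Qb_N}[h] \to \Eb_\Pb[h]$ for every bounded Borel function $h$ that is continuous at $\Pb$-almost every point.

\section{Consistency of distributionally robust risk-constrained programs}\label{sec:drrcp}

Fix a closed convex set $X \subseteq \Rb^n$, a vector $c \in \Rb^n$, a level $\alpha \in (0,1)$, and a constraint function $F : \Rb^n \times \Xi \to \Rb$. Let
\begin{align*}
g(x,t,\xi) & := (F(x,\xi)+t)_+ - \alpha t, \\
r_\Qb(x) & := \inf_{t \in \Rb} \Eb_\Qb[g(x,t,\xi)] = \alpha \CVaR{\Qb}_\alpha(F(x,\xi)).
\end{align*}
The RCP and its distributionally robust version (DRRCP) minimize $c^\intercal x$ over, respectively,
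\begin{align*}
\FF & := \setdef{x \in X}{r_\Pb(x) \le 0}, \\
\FF_N & := \setdef{x \in X}{r_\Qb(x) \le 0 \text{ for all } \Qb \in \MM_N}.
\end{align*}
These are problems (5) and (7) of~\cite{CH}. We denote their optimal values by $\J$ and $\J_N$. We also use the set
\begin{equation*}
\RR := \setdef{x \in X}{F(x,\xi) \le 0 \text{ for all } \xi \in \Xi}.
\end{equation*}
Taking $t=0$ shows that $\RR$ lies in $\FF$ and in every $\FF_N$.

Our first assumption is weaker than~\cite[Assumption 3.1]{CH}, which also requires joint continuity and a uniform Lipschitz bound in $\xi$. The second is~\cite[Assumption 3.3]{CH}.

\begin{assumption}\longthmtitle{Constraint function}\label{as:F}
For each $\xi \in \Xi$, $F(\cdot,\xi)$ is continuous and convex on $X$. For each $x \in X$, $F(x,\cdot)$ is continuous and bounded on $\Xi$.
\end{assumption}

\begin{assumption}\longthmtitle{Admissible radii}\label{as:radii}
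We have $\eps_N \to 0$, and $\Pb^N(W_1(\Pb,\Pbhat_N) \le \eps_N) \ge 1-\beta_N$ for a summable sequence $\{\beta_N\} \subset (0,1)$.
\end{assumption}

Under Assumption~\ref{as:F}, $g$ is jointly convex in $(x,t)$, so the partial infimum $r_\Pb$ is convex on $X$. We need two short lemmas. The first is a variant of~\cite[Lemma 3.7]{MEK}.

\begin{lemma}\longthmtitle{The balls capture $\Pb$ and shrink to it}\label{le:balls}
Under Assumption~\ref{as:radii}, $\Pb^\infty$-almost surely, $\Pb \in \MM_N$ eventually. Along every such sample sequence,
\begin{equation}\label{eq:shrink}
\sup_{\Qb \in \MM_N} |\Eb_\Qb[h] - \Eb_\Pb[h]| \to 0
\end{equation}
for every bounded Borel function $h$ that is continuous at $\Pb$-almost every point.
\end{lemma}
\begin{proof}
The first claim follows from the Borel--Cantelli lemma. For the second, pick $\Qb_N \in \MM_N$ attaining the supremum to within $1/N$. For bounded $K$-Lipschitz $f$, comparing $\Qb_N$ and $\Pb$ with $\Pbhat_N$ by~\eqref{eq:lip} gives $|\Eb_{\Qb_N}[f] - \Eb_\Pb[f]| \le 2K\eps_N$ eventually. The portmanteau theorem yields $\Eb_{\Qb_N}[h] \to \Eb_\Pb[h]$.
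\end{proof}

\begin{lemma}\longthmtitle{Closedness of the feasibility set}\label{le:closed}
Under Assumption~\ref{as:F}, $\FF$ is closed.
\end{lemma}
\begin{proof}
Let $x_k \in \FF$ converge to $\xb$, so that $\xb \in X$. Choose $t_k$ with
\begin{equation*}
0 \le \Eb_\Pb[(F(x_k,\xi)+t_k)_+] \le \alpha t_k + 1/k.
\end{equation*}
Along a subsequence, $t_k \to \tb \in [0,\infty]$. If $\tb = \infty$, dividing by $t_k$ and applying Fatou's lemma gives $1 \le \alpha$, which is false. So $\tb$ is finite, and Fatou's lemma gives $\Eb_\Pb[(F(\xb,\xi)+\tb)_+] \le \alpha \tb$. Hence $\xb \in \FF$.
\end{proof}

We can now prove the consistency theorem.

\begin{theorem}\longthmtitle{Consistency of the DRRCP}\label{th:main}
Let Assumptions~\ref{as:F} and~\ref{as:radii} hold, together with at least one of the following conditions:
\begin{enumerate}
\item[(a)] $r_\Pb(x^\circ) < 0$ for some $x^\circ \in X$ (strict feasibility);
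\item[(b)] $\inf_{x \in \RR} c^\intercal x = \J$.
\end{enumerate}
Then, $\Pb^\infty$-almost surely,
\begin{enumerate}
\item $\J \le \J_N$ eventually,
\item $\J_N \to \J$, and
\item if $x_N$ are optimizers of the DRRCPs, then every accumulation point of $\{x_N\}$ solves the RCP.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a sample sequence as in Lemma~\ref{le:balls}.

\emph{Step 1: Lower bound.} Eventually $\Pb \in \MM_N$, and then $\FF_N \subseteq \FF$. This proves (i).

\emph{Step 2: Upper bound.} Assume (a). Let $y \in \FF$, $\lambda \in (0,1)$, and $x := (1-\lambda) y + \lambda x^\circ$. By convexity $r_\Pb(x) < 0$, so we can fix $t$ such that $h := g(x,t,\cdot)$ has $\Eb_\Pb[h] < 0$. Since $h$ is bounded and continuous,~\eqref{eq:shrink} shows that eventually
\begin{equation*}
r_\Qb(x) \le \Eb_\Qb[h] < 0 \quad \text{for all } \Qb \in \MM_N.
\end{equation*}
Thus $x \in \FF_N$ eventually, and $\limsup_N \J_N \le c^\intercal x$. Letting $\lambda \to 0$ and taking the infimum over $y$ gives $\limsup_N \J_N \le \J$. Under (b), this bound is immediate from $\RR \subseteq \FF_N$. With (i), it proves (ii).

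\emph{Step 3: Optimizers.} Eventually $x_N \in \FF$ by Step 1, so an accumulation point $\xb$ lies in $\FF$ by Lemma~\ref{le:closed}. Since $c^\intercal x_N = \J_N \to \J$, we have $c^\intercal \xb = \J$.
\end{proof}

\begin{remark}\longthmtitle{Comparison with~\cite{CH}}
Step 2 fixes $t$ using $\Pb$ alone. It therefore needs neither the min-max equality nor the weak compactness of $\MM_N$ on which that equality rests. Step 1 places the optimizers inside $\FF$ itself, so the robust constraint never has to be evaluated along a moving sequence of decisions. This removes uniform convergence and the Lipschitz bound. The compact set of optimizers assumed in~\cite{CH} ensures that accumulation points exist, but (i)--(iii) do not depend on it. \oprocend
\end{remark}

We turn to the constraint qualification. Step 3 of the proof in~\cite{CH} infers robust feasibility of an interior point from uniform convergence. That inference needs the constraint to be strictly negative at the point, which is condition (a). The sufficient condition offered in~\cite[Remark 3.8]{CH}, that $F(x^\circ,\xi) < 0$ for all $\xi$, also implies (a). Indeed, for small $t>0$,
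\begin{equation*}
\Eb_\Pb[g(x^\circ,t,\xi)] \le t \, \Pb(F(x^\circ,\xi) > -t) - \alpha t < 0.
\end{equation*}
A nonempty interior, however, leaves open the degenerate case in which the CVaR vanishes on all of $\FF$.

\begin{example}\longthmtitle{A nonempty interior is not enough}\label{ex:counter}
Let $X = \Xi = [0,1]$ with the usual metric, $F(x,\xi) = x\xi$, $c = -1$, and $\Pb = \delta_0$. Then $\Pbhat_N = \Pb$ almost surely, so all radii $\eps_N \in (0,1]$ with $\eps_N \to 0$ are admissible. The function $F$ is continuous, linear in $x$, and, for $x \in X$, bounded and $1$-Lipschitz in $\xi$. The set $X$ is compact, and $\FF = [0,1]$ has a nonempty interior. All printed hypotheses of~\cite[Theorem 3.7]{CH} therefore hold, and $\J = -1$ is attained only at $x=1$. But $\delta_{\eps_N} \in \MM_N$, and under this distribution the CVaR equals $x \eps_N$. Hence $\FF_N = \{0\}$ and $\J_N = 0$ for all $N$, so (ii) and (iii) fail. \oprocend
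\end{example}

The next result shows that Theorem~\ref{th:main} handles the degenerate case as well as possible. Its proof is in the appendix.

\begin{proposition}\longthmtitle{Necessity of (a) or (b)}\label{pr:sharp}
Let Assumptions~\ref{as:F} and~\ref{as:radii} hold, and suppose that (a) and (b) both fail. Then the radii $2\eps_N$ are admissible, and with these radii conclusion (ii) fails $\Pb^\infty$-almost surely.
\end{proposition}

\begin{remark}\longthmtitle{A rate under the Lipschitz bound}
Rates of convergence are left to future work in~\cite{CH}. For the optimal value, one follows by letting $\lambda$ depend on $N$ in Step 2, as in Robinson's error bound~\cite{Robinson}. Suppose that (a) holds, $\J$ is finite, and $F(x,\cdot)$ is $L$-Lipschitz for all $x \in X$. Put $\lambda_N := 2L\eps_N / |r_\Pb(x^\circ)|$, and let $N$ be so large that $\lambda_N \le 1$. If $\Pb \in \MM_N$, then~\eqref{eq:lip} gives $r_\Qb \le r_\Pb + 2L\eps_N$ on $X$ for all $\Qb \in \MM_N$. By convexity, $(1-\lambda_N) y + \lambda_N x^\circ \in \FF_N$ for all $y \in \FF$. Therefore
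\begin{equation*}
0 \le \J_N - \J \le \lambda_N (c^\intercal x^\circ - \J)
\end{equation*}
with probability at least $1-\beta_N$. \oprocend
\end{remark}

\section{Consistency of distributionally robust chance-constrained programs}\label{sec:drccp}

Let $H(x) := \setdef{\xi \in \Xi}{F(x,\xi) \le 0}$. The CCP and its distributionally robust version (DRCCP) minimize $c^\intercal x$ over, respectively,
\begin{align*}
\GG & := \setdef{x \in X}{\Pb(H(x)) \ge 1-\alpha}, \\
\GG_N & := \setdef{x \in X}{\Qb(H(x)) \ge 1-\alpha \text{ for all } \Qb \in \MM_N}.
\end{align*}
Their optimal values are $\Jccp$ and $\Jdrccp_N$. The following condition replaces Assumption~\ref{as:F}.

\begin{assumption}\longthmtitle{Null boundaries}\label{as:ccp}
The function $F$ is continuous in each argument, and $\Pb(\bd H(x)) = 0$ for each $x \in X$, where the boundary is taken in $\Xi$.
\end{assumption}

Both alternatives of~\cite[Assumption 4.1]{CH} imply this. The first requires $\Pb(F(x,\xi)=0)=0$, and $F(x,\cdot)$ vanishes on $\bd H(x)$. The second requires a null boundary explicitly, along with convexity and continuity properties of $H$ that we do not use. The next theorem therefore contains~\cite[Theorem 4.2]{CH}.

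\begin{theorem}\longthmtitle{Consistency of the DRCCP}\label{th:ccp}
Let Assumptions~\ref{as:radii} and~\ref{as:ccp} hold, and let some optimizer $x^*$ of the CCP be a limit of points $x \in X$ with $\Pb(H(x)) > 1-\alpha$. Then, $\Pb^\infty$-almost surely,
\begin{enumerate}
\item $\Jccp \le \Jdrccp_N$ eventually,
\item $\Jdrccp_N \to \Jccp$, and
\item if $x_N$ are optimizers of the DRCCPs, then every accumulation point of $\{x_N\}$ solves the CCP.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a sample sequence as in Lemma~\ref{le:balls}. Eventually $\GG_N \subseteq \GG$, which gives (i).

Let $x \in X$ satisfy $\Pb(H(x)) > 1-\alpha$. The indicator of $H(x)$ is continuous off the null set $\bd H(x)$, so~\eqref{eq:shrink} shows that $x \in \GG_N$ eventually. Hence $\limsup_N \Jdrccp_N \le c^\intercal x$, and letting $x \to x^*$ gives (ii).

Finally, let $x_{N_k} \to \xb$, so that $\xb \in X$. If $F(\xb,\xi) > 0$, then $F(x_{N_k},\xi) > 0$ for large $k$. Since $x_{N_k} \in \GG$ for large $k$, Fatou's lemma gives
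\begin{equation*}
\Pb(F(\xb,\xi) > 0) \le \liminf_{k \to \infty} \Pb(F(x_{N_k},\xi) > 0) \le \alpha.
\end{equation*}
Thus $\xb \in \GG$, and $c^\intercal \xb = \Jccp$ by (ii).
\end{proof}

\section{Conclusion}

Both consistency theorems follow from two facts: the robust feasibility set eventually lies in the true one, and it eventually contains each strictly feasible decision. For CVaR constraints, we also identified the instances that are consistent for all admissible radii. The first fact depends on the ball containing the true distribution. Radii that shrink too fast for this are outside the scope of our argument and of the theorems in~\cite{CH}.

\section*{Appendix}

\noindent {\bf Proof of Proposition~\ref{pr:sharp}:} Doubling the radii preserves Assumption~\ref{as:radii}. Let $\MM_N$, $\FF_N$, and $\J_N$ now refer to the radii $2\eps_N$. Almost surely, $W_1(\Pb,\Pbhat_N) \le \eps_N$ eventually. We claim that $\FF_N = \RR$ for such $N$.

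Since $\RR \subseteq \FF_N$, it suffices to exclude each $x \in X \setminus \RR$. Choose $\zeta \in \Xi$ with $F(x,\zeta) > 0$, and let $\Qb := (1-\eta)\Pb + \eta \delta_\zeta$. Mixing couplings gives
\begin{equation*}
W_1(\Qb,\Pbhat_N) \le (1-\eta)\eps_N + \eta \, W_1(\delta_\zeta,\Pbhat_N),
\end{equation*}
so $\Qb \in \MM_N$ for small $\eta > 0$. Because (a) fails, $\Eb_\Pb[g(x,t,\xi)] \ge 0$ for every $t$. Together with~\eqref{eq:lower}, this yields
\begin{equation*}
\Eb_\Qb[g(x,t,\xi)] \ge \eta \, g(x,t,\zeta) \ge \eta \alpha F(x,\zeta) \quad \text{for all } t.
\end{equation*}
Hence $r_\Qb(x) > 0$ and $x \notin \FF_N$, which proves the claim.

So $\J_N$ eventually equals the constant $\inf_{x \in \RR} c^\intercal x$. This constant differs from $\J$ because (b) fails. \hfill $\blacksquare$

\end{document}
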